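\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{A phase transition on the upper boundary of the\\ volume--diameter--Cheeger diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

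\begin{abstract}
We study, uniformly in the dimension, the largest Cheeger constant $G_m(s)$ of a convex body of $\R^m$ whose diameter is $2$ and whose volume is $e^{-s}$ times that of the unit ball. For $s\le1$, we prove that the excess $G_m(s)-m$ is of order $\min\{ms,\sqrt{ms}\}$, with absolute constants. For $s\ge1$, we compute $G_m(s)$ up to an additive error $Cs^6\sqrt m$. This reveals a phase transition as $m\to\infty$. Spherical slices asymptotically maximize the excess when $e^s\gg m^{1/4}(\log m)^3$. When $s\ge1$ and $e^s=O(m^{1/4})$, they are beaten by an unbounded factor by bodies built from random polytopes. The main tool is a version of Ball's reverse Gaussian isoperimetric inequality which takes the measure of the body into account.
\end{abstract}

\section{Introduction and main results}

Let $m\ge2$, and let $\mathcal K^m$ be the class of convex bodies of $\R^m$. The Cheeger constant of $K\in\mathcal K^m$ is
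\[
h(K):=\inf\bigl\{P(E)/|E|:\ E\subset K,\ |E|>0\bigr\},
\]
where $P$ is the perimeter and $|\cdot|$ the volume. The infimum is attained by a unique set, which is convex \cite{AC}. In the plane this set can be constructed explicitly \cite{KLR}. In higher dimensions, one relies instead on inequalities between $h$ and simpler quantities.

The inequalities relating $h$, the volume and the diameter $D$ are encoded in the Blaschke--Santal\'o diagram $\{(D(K),h(K)):K\in\mathcal K^m,\ |K|=1\}$. Fattah \cite{Fattah} proved that this diagram is the region between two continuous graphs. The upper one is the graph of
\[
g(x):=\max\{h(K):\ K\in\mathcal K^m,\ |K|=1,\ D(K)=x\},\qquad x\ge d_0,
\]
where $d_0$ is the diameter of the ball of volume $1$. He also obtained the bound $g(x)\le m\omega_m(x/2)^{m-1}$, where $\omega_m$ is the volume of the unit ball $B$, and showed that its exponent is optimal.

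Several planar diagrams involving $h$ have been solved \cite{Ftouhi,FMP}, but the one with the area and the diameter was left open in \cite{FMP}. When $h$ is replaced by the inverse of the inradius, the planar maximizers of large diameter are slices of a disk \cite{DHP}. In fixed dimension, the Cheeger constant of thin bodies is studied in \cite{CLS,Saracco}, with constants that depend on the dimension.

Here we describe the upper boundary in all dimensions simultaneously. It is convenient to normalize the diameter, and to set
\[
G_m(s):=\max\{h(K):\ K\in\mathcal K^m,\ D(K)=2,\ |K|=e^{-s}\omega_m\},\qquad s\ge0 .
\]
Then $G_m(0)=h(B)=m$ and $g(x)=\frac2xG_m\bigl(m\log\frac x{d_0}\bigr)$. The bound of \cite{Fattah} reads $G_m(s)\le me^s$.

The natural candidate for the maximum is the \emph{spherical slice} $S_{m,s}:=B\cap\{|x_m|\le w\}$, where $w$ is chosen so that $|S_{m,s}|=e^{-s}\omega_m$. We associate with it the number $H_m(s)>m$ defined by
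\begin{equation}\label{eq:defH}
\int_0^1\frac{dz}{H_m(s)-m\sqrt{1-z^2}}=r,\qquad r:=\frac{e^{-s}\omega_m}{2\omega_{m-1}} .
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We have $r\asymp e^{-s}/\sqrt m$, and Lemma~\ref{lem:H} below gives
\begin{equation}\label{eq:orderH}
H_m(s)-m\asymp\min\{e^{2s},\sqrt m\,e^s\}.
\end{equation}

\begin{theorem}[The upper boundary of the diagram]\label{thm:main}
For every $m\ge2$, the following assertions hold.
\begin{enumerate}
\item If $0<s\le1$, then
\[
c\min\{ms,\sqrt{ms}\}\le G_m(s)-m\le C\min\{ms,\sqrt{ms}\}.
\]
\item If $s\ge1$, then
\[
\max\bigl\{m+c\sqrt{ms},\ H_m(s)-16\bigr\}\le G_m(s)\le H_m(s)+Cs^6\sqrt m .
\]
\item For every $s>0$, we have $h(S_{m,s})\ge H_m(s)-16$. If $m\ge4$, we also have $h(S_{m,s})\le m+Ce^{2s}$.
\end{enumerate}
\end{theorem}

For instance, among bodies of diameter $2$ and volume $\omega_m/2$, the largest value of $h-m$ is of order $\sqrt m$. The previous upper bound was $m$, and the slice only gives $O(1)$. The order $\sqrt{ms}$ is reached by intersecting the ball with a random polytope. Comparing the two families of bodies gives the following picture.

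\begin{corollary}[The phase transition]\label{cor:phase}
Let $m\to\infty$, and let $s\ge1$ depend on $m$.
\begin{enumerate}
\item If $e^s=O(m^{1/4})$, then $h(S_{m,s})-m=o(G_m(s)-m)$.
\item If $e^s/(m^{1/4}(\log m)^3)\to\infty$, then $G_m(s)-m\sim h(S_{m,s})-m\sim H_m(s)-m$.
\item If $s=\alpha\log m$ with $\alpha>0$ fixed, then
\[
\frac{\log(G_m(s)-m)}{\log m}\longrightarrow
\begin{cases}
1/2,&\alpha\le1/4,\\
2\alpha,&1/4\le\alpha\le1/2,\\
\alpha+1/2,&\alpha\ge1/2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

In the original variables, the transition occurs at $x=d_0\bigl(1+(\frac14+o(1))\frac{\log m}m\bigr)$. Thus \eqref{eq:defH} describes the upper boundary, with the sharp leading constant in the excess, outside a window around the ball whose relative length tends to zero.

Two questions remain open. We do not identify the exact maximizers. Also, in the range $1\le s\le\frac14\log m+3\log\log m$, our two bounds for the excess may differ by a factor $Cs^{11/2}$.

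The upper bound in Theorem~\ref{thm:main}(ii) comes from a result in Gauss space. Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $\varphi$ be its density, and set $P_\gamma(K):=\int_{\partial K}\varphi\,d\mathcal H^{n-1}$. Ball \cite{Ball} proved that $P_\gamma(K)\le4n^{1/4}$ for convex $K$. Nazarov \cite{Nazarov} showed with random polytopes that this order is optimal; see also \cite{NP}. We need to control the ratio $P_\gamma(K)/\gamma(K)$ when $\gamma(K)$ is a negative power of $n$, and there Ball's inequality loses a power of $n$.

\begin{theorem}[A relative reverse Gaussian isoperimetric inequality]\label{thm:gauss}
Let $n\ge1$, $K\in\mathcal K^n$ and $L:=\log(e/\gamma(K))$. Let $\delta(K)^2$ be the least eigenvalue of the covariance matrix of $\gamma$ conditioned on $K$. Then
\[
\frac{P_\gamma(K)}{\gamma(K)}\le C\Bigl(L^3n^{1/4}+\frac{L^2}{\delta(K)}\Bigr).
\]
In particular, $P_\gamma(K)\le CL^3\bigl(1+n^{1/4}\gamma(K)\bigr)$.
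\end{theorem}

Up to powers of $L$, the ratio can therefore exceed $n^{1/4}$ only if $K$ is thin in one fixed direction. This dichotomy is the source of the phase transition.

Section~\ref{sec:lemmas} collects the preliminary lemmas. Theorem~\ref{thm:gauss} is proved in Section~\ref{sec:gauss}. Section~\ref{sec:main} contains the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:phase}.

\section{Notations and important lemmas}\label{sec:lemmas}

\subsection{Notation and classical facts}

We write $\sigma$ for the uniform probability measure on the unit sphere, $\nu$ for the outer unit normal, and $\|\cdot\|$ for the Hilbert--Schmidt norm. The support function and the radial function of $K$ are denoted by $p_K$ and $\rho_K$. We refer to \cite{Schneider} for the classical inequalities of convex geometry.

By the coarea formula, $h(K)\int f\le|Df|(\R^m)$ for every nonnegative $BV$ function $f$ supported in $K$. For a Lipschitz probability density $f$ supported in $K$, this gives
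\begin{equation}\label{eq:fisher}
h(K)^2\le\mathcal I(f):=\int_{\{f>0\}}\frac{|\nabla f|^2}f .
\end{equation}

Let $\xi$ be a real log-concave random variable with mean $0$ and variance $\delta^2>0$. By \cite[Section~5]{LV}, its density is at most $1/\delta$, and
\begin{equation}\label{eq:lc}
\Pb(\xi\ge0)\ge1/e,\qquad \Pb(|\xi|\ge u\delta)\le e^{1-u}\quad(u\ge0).
\end{equation}
In particular,
\begin{equation}\label{eq:quarter}
\Pb(\xi\ge\delta/10)\ge1/4 .
\end{equation}

Finally, we use the extension of Royen's Gaussian correlation inequality \cite{Royen} proved by Nakamura and Tsuji \cite[Corollary~1.3]{NT}. If $K_1,K_2\subset\R^n$ are convex and the conditioned measures $\gamma(\cdot|K_1)$ and $\gamma(\cdot|K_2)$ have the same barycenter, then
\begin{equation}\label{eq:gci}
\gamma(K_1\cap K_2)\ge\gamma(K_1)\gamma(K_2).
\end{equation}

\subsection{A one-dimensional problem and the spherical slices}

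For $a>0$ and $b\ge0$, set
\[
H(a,b):=\inf_\phi\int_{-1}^1\sqrt{a^2\phi^2+b^2\phi'^2}\,dt ,
\]
where $\phi$ ranges over the even Lipschitz probability densities on $[-1,1]$ that vanish at $\pm1$.

\begin{lemma}\label{lem:H}
For $b>0$, the number $H(a,b)$ is the solution $\lambda>a$ of $\int_0^1(\lambda-a\sqrt{1-z^2})^{-1}dz=1/b$. In particular, $H_m(s)=H(m,1/r)$. Moreover,
\begin{equation}\label{eq:Hbounds}
a^2+b^2\le H(a,b)^2\le a^2+\pi^2b^2,
\end{equation}
and, for $a'\ge a$ and $b'\ge b$,
\begin{equation}\label{eq:Hlip}
0\le H(a',b')-H(a,b)\le a'-a+\frac{\pi^2}{2a}(b'^2-b^2).
\end{equation}
\end{lemma}

\begin{proof}
By the choice of $\lambda$, the odd solution of
\begin{equation}\label{eq:ode}
bz'=\lambda-a\sqrt{1-z^2}
\end{equation}
maps $[-1,1]$ onto itself. Integrating the inequality $\sqrt{a^2\phi^2+b^2\phi'^2}\ge a\phi\sqrt{1-z^2}-b\phi'z$ by parts gives $H(a,b)\ge\lambda$. For $\phi=(\lambda-a\sqrt{1-z^2})^{-1}$ this pointwise inequality is an equality, and the integral equals $\lambda\int\phi-2b\phi(1)$. Cutting off $\phi$ linearly near $\pm1$ adds $2b\phi(1)+o(1)$. Hence $H(a,b)=\lambda$.

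The lower bound in \eqref{eq:Hbounds} follows from Minkowski's inequality and $\int|\phi'|\ge1$. The upper bound follows from Jensen's inequality with $\phi=\cos^2(\pi t/2)$.

The function $\beta\mapsto H(a,\sqrt\beta)$ is concave and nondecreasing. It equals $a$ at $0$ and is at most $a+\pi^2\beta/(2a)$, so it is $\pi^2/(2a)$-Lipschitz. Since $H$ is nondecreasing and $1$-Lipschitz in $a$, we obtain \eqref{eq:Hlip}.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $m\ge4$, $R>0$, and let $u\not\equiv0$ be Lipschitz on $\Sp^{m-1}$. Assume that $K\in\mathcal K^m$ contains $0$, and contains $R\theta$ whenever $u(\theta)\ne0$. Then
\[
h(K)\le\frac1R\Bigl(m+2+\frac8m\,\frac{\int|\nabla u|^2d\sigma}{\int u^2d\sigma}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $f(t\theta):=u(\theta)^2t^{-m/2}\one_{\{t<R\}}$. For $t<R$ we have $|\nabla f|\le t^{-m/2-1}(\frac m2u^2+\frac4m|\nabla u|^2)$. Integrating in polar coordinates and adding the jump at $t=R$, we get
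\[
R\,h(K)\le\frac{m(m-1)}{m-2}+\frac4{m-2}\,\frac{\int|\nabla u|^2d\sigma}{\int u^2d\sigma}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:slice}
Assertion \textnormal{(iii)} of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
The half-width $w$ of the slice satisfies $r=\int_0^w(1-y^2)^{(m-1)/2}dy\le w$. If $w\le m^{-1/2}$, then $r\ge w(1-mw^2/3)$. Otherwise $r\ge\frac23m^{-1/2}$. In both cases, $r^{-2}\le w^{-2}+3m$.

Let $z$ solve \eqref{eq:ode} with $a=m-1$ and $b=1/w$. In the interior of the slice, the field
\[
(x',y)\longmapsto\bigl(\sqrt{1-z(y/w)^2}\;x',\ z(y/w)\bigr)
\]
has norm at most $1$ and divergence $H(m-1,1/w)$. The divergence theorem and \eqref{eq:Hlip} give
\[
h(S_{m,s})\ge H(m-1,1/w)\ge H(m,1/w)-1\ge H_m(s)-1-3\pi^2/2\ge H_m(s)-16 .
\]
For the upper bound, apply Lemma~\ref{lem:sphere} with $R=1$ and $u=(1-|\theta_m|/w)_+$. The density of $|\theta_m|$ is nonincreasing, so the Rayleigh quotient of $u$ is at most $8/w^2\le Cme^{2s}$.
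\end{proof}

\subsection{Consequences of the diameter constraint}

A body of diameter $2$ need not lie in a unit ball. The next lemma replaces this inclusion.

\begin{lemma}\label{lem:diam}
Let $n\ge1$ and $s\ge0$. Let $K\in\mathcal K^n$ have its centroid at $0$, with $D(K)\le2$ and $|K|\ge e^{-s}\omega_n$.
\begin{enumerate}
\item If $s\le1$, then $\sigma\{\rho_K^n<1/4\}\le20s$.
\item If $R^n=2e^{3s}$, then $|K\cap RB|\ge|K|/2$.
\item We have $\gamma(\sqrt nK)\ge e^{-5s}/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p_K(\theta)+p_K(-\theta)\le2$, we have $p_K(\theta)p_K(-\theta)\le1$. The Blaschke--Santal\'o inequality $|K||K^\circ|\le\omega_n^2$ then gives
\[
e^{-s}\le\int\rho_K^n\,d\sigma\le\int p_K^n\,d\sigma\le\int p_K^{-n}\,d\sigma\le e^s .
\]

(i) The functions $p_K^n+p_K^{-n}-2$ and $p_K^n-\rho_K^n$ are nonnegative. By Markov's inequality,
\[
\sigma\{p_K^n<1/2\}\le4(e^s-1),\qquad\sigma\{p_K^n-\rho_K^n>1/4\}\le4(e^s-e^{-s}).
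\]
The sum of these bounds is at most $20s$.

(ii) Let $x\in K\setminus RB$, $y\in RB$ and $z=(x+y)/2$. Then $\ip xz-|z|^2=(|x|^2-|y|^2)/4\ge0$. Hence $z$ belongs to $\{t\theta:0\le t\le p_K(\theta)\}$, a set of volume at most $e^s\omega_n$. The Brunn--Minkowski inequality yields $|K\setminus RB|\,R^n\omega_n\le e^{2s}\omega_n^2$, so that $|K\setminus RB|\le|K|/2$.

(iii) By (ii), $\int\min\{\rho_K^n,R^n\}\,d\sigma\ge e^{-s}/2$. Thus $\sigma\{\rho_K\ge t\}\ge e^{-4s}/8$, where $t^n:=e^{-s}/4$. We conclude in polar coordinates, using $\gamma(t\sqrt nB)\ge t^n\gamma(\sqrt nB)\ge t^n/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}: the Gaussian perimeter of convex bodies}\label{sec:gauss}

\subsection{Two estimates in terms of the covariance}

Fix $K\in\mathcal K^n$. Set $\ell:=\log(1/\gamma(K))$ and $\mu:=\gamma(\cdot|K)$. Let $\mu^+$ be the measure $\varphi\,d\mathcal H^{n-1}/\gamma(K)$ on $\partial K$. We denote by $\bar x$ and $A$ the barycenter and the covariance matrix of $\mu$. The Brascamp--Lieb inequality \cite{BL} gives $0<A\le\Id$.

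For a positive definite matrix $\Gamma$, set $\Theta(\Gamma):=\tr(\Gamma-\Id-\log\Gamma)\ge0$. The relative entropy of $\mu$ with respect to $\gamma$ is $\ell$. It is at least that of the Gaussian measure with the same mean and covariance, which is $(|\bar x|^2+\Theta(A))/2$. Therefore
\begin{equation}\label{eq:entropy}
\|\Id-A\|^2\le2\Theta(A)\le4\ell,\qquad\delta(K)\ge e^{-1/2}\gamma(K).
\end{equation}
In particular, the second statement of Theorem~\ref{thm:gauss} follows from the first.

By \eqref{eq:quarter}, we have $\ip{x-\bar x}\nu\ge\frac1{10}\ip{A\nu}\nu^{1/2}$ on $\partial K$. The divergence theorem then gives
\begin{equation}\label{eq:fat}
\int\ip{A\nu}\nu^{1/2}d\mu^+\le10\int\ip{x-\bar x}\nu\,d\mu^+=10\tr(\Id-A).
\end{equation}
This use of the divergence theorem is close to the convex influence bound discussed in \cite{NP}. It controls the normals in the directions where $A$ is not small. The next lemma treats the other directions, one at a time.

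\begin{lemma}\label{lem:direction}
For every $v\in\R^n$,
\[
\int|\ip v\nu|\,d\mu^+\le10(\ell+7)\ip{A^{-1}v}v^{1/2}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that $\ip{A^{-1}v}v^{1/2}=1/10$. Then $|v|\le1/10$. We first find a convex set $K_+\subset K+v$ with Gaussian barycenter $\bar x$ and with $\gamma(K_+)\ge\gamma(K+v)/20$.

The measure $\gamma(\cdot|K+v)$ is the translate by $v$ of the probability measure $\mu_v$ proportional to $e^{-\ip vx}\mu$. All exponential tilts of $\mu$ have covariance at most $\Id$, so $\int e^{\pm\ip v{x-\bar x}}d\mu\le e^{|v|^2/2}$. By the Cauchy--Schwarz inequality, $\mu_v(F)\ge e^{-|v|^2}\mu(F)^2$ for every Borel set $F$. Since $|\ip\xi v|\le\frac1{10}\ip{A\xi}\xi^{1/2}$, we deduce from \eqref{eq:quarter} that
\begin{equation}\label{eq:depth}
\mu_v\{x:\ip\xi x\ge\ip\xi{\bar x-v}\}\ge1/20\qquad\text{for all }\xi\in\Sp^{n-1}.
\end{equation}

For $0<\alpha\le1$, consider the zonoid trimmed region \cite{KM}
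\[
Z_\alpha:=\Bigl\{\int xf\,d\mu_v:\ 0\le f\le1/\alpha,\ \int f\,d\mu_v=1\Bigr\}.
\]
It is convex and compact. In the direction $\xi$, the unique maximizing density is $\one_F/\alpha$, where $F$ is the half-space with inner normal $\xi$ and $\mu_v(F)=\alpha$. The support function of $Z_\alpha$ is therefore continuous in $(\alpha,\xi)$, and \eqref{eq:depth} shows that $\bar x-v\in Z_{1/20}$.

Let $\alpha\ge1/20$ be maximal with $\bar x-v\in Z_\alpha$. If $\alpha=1$, take $K_+=K+v$. Otherwise $\bar x-v\in\partial Z_\alpha$, so this point is the $\mu_v$-barycenter of a half-space $F$ of measure $\alpha$. We then take $K_+=(K\cap F)+v$.

We construct $K_-\subset K-v$ in the same way. Set $\psi(t):=\log\gamma\bigl((K+tv)\cap(K-tv)\bigr)$. By \eqref{eq:gci} and the Cauchy--Schwarz inequality,
\[
e^{\psi(1)}\ge\gamma(K_+)\gamma(K_-)\ge\frac{\gamma(K+v)\gamma(K-v)}{400}\ge\frac{e^{-|v|^2}\gamma(K)^2}{400}.
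\]
The function $\psi$ is concave by Pr\'ekopa's theorem. Integration along the lines parallel to $v$ gives $\psi'(0^+)=-\int|\ip v\nu|\,d\mu^+$. Hence this integral is at most $\psi(0)-\psi(1)\le\ell+7$.
\end{proof}

\subsection{Localization}

We apply both estimates along Eldan's stochastic localization \cite{Eldan}, in the form of \cite{LeeV,KP}. This process was recently applied to conditioned Gaussian measures, for another purpose, in \cite{PP}. Our point is to charge each thin direction at the time when it first appears, before its variance has become very small.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{Step 1. The process.}
Let $X$ have law $\mu$, and let $W$ be an independent Brownian motion. Set $T:=2\sqrt n$ and $Y_t:=(t-1)X+W_{t-1}$ for $1\le t\le T$. Let $(\mathcal F_t)$ be the filtration of $Y$. The conditional law of $X$ given $\mathcal F_t$ is the Gaussian measure $N(Y_t/t,\Id/t)$ conditioned on $K$. Let $f_t$ be its continuous density on $K$, let $A_t$ be its covariance, and set
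\[
\Gamma_t:=tA_t,\qquad\ell_t:=-\log N(Y_t/t,\Id/t)(K),\qquad\mu_t^+:=f_t\,d\mathcal H^{n-1}|_{\partial K}.
\]
After scaling, \eqref{eq:entropy}, \eqref{eq:fat} and Lemma~\ref{lem:direction} become
\begin{gather}
0<\Gamma_t\le\Id,\qquad\|\Id-\Gamma_t\|^2\le2\Theta(\Gamma_t)\le4\ell_t,\label{eq:t1}\\
\int\ip{\Gamma_t\nu}\nu^{1/2}d\mu_t^+\le10\sqrt t\,\tr(\Id-\Gamma_t),\label{eq:t2}\\
\int|\ip v\nu|\,d\mu_t^+\le C(1+\ell_t)\sqrt t\,\ip{\Gamma_t^{-1}v}v^{1/2}.\label{eq:t3}
\end{gather}

For each $x\in K$, the ratio $f_t(x)/f_1(x)$ is the density on $\mathcal F_t$ of the law of $Y$ when $X=x$, with respect to its actual law. Likewise, $e^{\ell_t-\ell}$ is the density of the law of $Y$ when $X$ has law $\gamma$. Both processes are therefore martingales. With $\ell_t^*:=\sup_{t'\le t}\ell_{t'}$, we get $\Pb(\ell_T^*\ge\ell+u)\le e^{-u}$ and
\begin{equation}\label{eq:moments}
\E\ell_t\le\ell,\qquad\E(1+\ell_T^*)^3\le CL^3 .
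\end{equation}

The standard equation $dA_t=d(\text{martingale})-A_t^2\,dt$, see \cite{LeeV}, gives
\begin{equation}\label{eq:sde}
d\Gamma_t=dM_t+\Gamma_t(\Id-\Gamma_t)\frac{dt}t,
\end{equation}
where $M$ is a martingale, bounded on $[1,T]$. Hence $\frac d{dt}\bigl(t\,\E\tr(\Id-\Gamma_t)\bigr)=\E\|\Id-\Gamma_t\|^2\le4\ell$. Since $\tr(\Id-A)\le2\sqrt{n\ell}$, we obtain
\begin{equation}\label{eq:trace}
\E\tr(\Id-\Gamma_T)\le4\ell+2\sqrt{n\ell}/T\le CL .
\end{equation}

\textbf{Step 2. The covariance changes only a few times.}
Set $\tau_0:=1$. Let $\tau_{k+1}$ be the first time $t\ge\tau_k$ at which $\Gamma_{\tau_k}^{-1/2}\Gamma_t\Gamma_{\tau_k}^{-1/2}$ has an eigenvalue outside $(1/2,2)$, or $T$ if there is no such time. By continuity, there is almost surely a last index $k_*$ with $\tau_{k_*}<T$. Set $w_k:=(1+\ell^*_{\tau_k})^2\sqrt{\tau_k}$. We claim that
\begin{equation}\label{eq:count}
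\E\sum_{k\le k_*}w_k\le CL^3\sqrt T .
\end{equation}

Let $R_k:=\Gamma_{\tau_k}^{-1/2}\Gamma_{\tau_{k+1}}\Gamma_{\tau_k}^{-1/2}$. For $k<k_*$, this matrix has an eigenvalue equal to $1/2$ or $2$, so $\Theta(R_k)\ge1/6$. For every $k$,
\begin{equation}\label{eq:bregman}
\Theta(R_k)=\Theta(\Gamma_{\tau_{k+1}})-\Theta(\Gamma_{\tau_k})+\tr\bigl((\Gamma_{\tau_k}^{-1}-\Id)(\Gamma_{\tau_{k+1}}-\Gamma_{\tau_k})\bigr).
\end{equation}
The last term is bounded by $2n$ in absolute value. To estimate its conditional expectation, let $t\in[\tau_k,\tau_{k+1}]$. The matrix $U:=\Gamma_{\tau_k}^{-1/2}\Gamma_t^{1/2}$ has operator norm at most $\sqrt2$. By \eqref{eq:t1},
\[
\tr\bigl((\Gamma_{\tau_k}^{-1}-\Id)\Gamma_t(\Id-\Gamma_t)\bigr)=\tr\bigl(U^{\mathsf T}(\Id-\Gamma_{\tau_k})U(\Id-\Gamma_t)\bigr)\le8\ell_T^* .
\]

Multiply \eqref{eq:bregman} by $w_k$, which is $\mathcal F_{\tau_k}$-measurable, and sum over $k<j$. The weights are nondecreasing and $\Theta\ge0$. By summation by parts, the differences of $\Theta$ thus contribute at most $w_{j-1}\Theta(\Gamma_{\tau_j})\le2(1+\ell_T^*)^3\sqrt T$. Using \eqref{eq:sde} and optional stopping for the remaining terms, we find
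\[
\frac16\,\E\sum_{k<\min\{j,k_*\}}w_k\le\Bigl(2\sqrt T+8\int_1^T\frac{dt}{\sqrt t}\Bigr)\E(1+\ell_T^*)^3 .
\]
Let $j\to\infty$ and add the term $w_{k_*}\le(1+\ell_T^*)^2\sqrt T$. Then \eqref{eq:moments} gives \eqref{eq:count}.

\textbf{Step 3. Charging the thin directions.}
For $k\le k_*$, let $E_k$ be the span of the eigenvectors of $\Gamma_{\tau_k}$ with eigenvalue at most $1/2$. By \eqref{eq:t1}, $\dim E_k\le16\ell_{\tau_k}$. Choose an $\mathcal F_{\tau_k}$-measurable orthonormal basis $\mathcal B_k$ of the orthogonal complement of $E_0+\dots+E_{k-1}$ in $E_0+\dots+E_k$. It has at most $16\ell_{\tau_k}$ elements. For $k>k_*$, set $\mathcal B_k:=\varnothing$.

If $k\ge1$ and $v\in\mathcal B_k$, then $v\perp E_{k-1}$, and so
\[
\ip{\Gamma_{\tau_k}^{-1}v}v\le2\ip{\Gamma_{\tau_{k-1}}^{-1}v}v\le4 .
\]
If $v\in\mathcal B_0$, then $\ip{\Gamma_1^{-1}v}v\le\delta(K)^{-2}$. Optional stopping for $f_t(x)$, together with \eqref{eq:t3} and \eqref{eq:count}, yields
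\begin{equation}\label{eq:thin}
\E\sum_k\sum_{v\in\mathcal B_k}\int|\ip v\nu|\,d\mu_T^+
=\E\sum_k\sum_{v\in\mathcal B_k}\int|\ip v\nu|\,d\mu_{\tau_k}^+
\le\frac{CL^2}{\delta(K)}+CL^3\sqrt T .
\end{equation}

\textbf{Step 4. Conclusion.}
Let $\nu$ be a unit vector. Its component orthogonal to $E_0+\dots+E_{k_*}$ has squared norm at most $2\ip{\Gamma_{\tau_{k_*}}\nu}\nu\le4\ip{\Gamma_T\nu}\nu$. Therefore
\[
1\le\sum_k\sum_{v\in\mathcal B_k}|\ip v\nu|+2\ip{\Gamma_T\nu}\nu^{1/2}.
\]
Integrate with respect to $\mu_T^+$ and take expectations. The left-hand side becomes $P_\gamma(K)/\gamma(K)$. By \eqref{eq:thin}, \eqref{eq:t2} and \eqref{eq:trace}, the right-hand side is at most $CL^2/\delta(K)+CL^3\sqrt T$. Since $T=2\sqrt n$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the upper boundary of the diagram}\label{sec:main}

\subsection{The upper bounds}

We first turn Theorem~\ref{thm:gauss} into a test function. As in P\'olya's argument \cite{Polya}, we use the distance to the boundary.

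\begin{lemma}\label{lem:test}
Let $K$ be as in Lemma~\ref{lem:diam}, and set $\delta:=\delta(\sqrt nK)$. Then $\delta\ge ce^{-5s}$. Moreover, there exist
\[
0<\kappa\le C\bigl((1+s)^3n^{1/4}+(1+s)^2/\delta\bigr)
\]
and a Lipschitz probability density $f$, supported in $\{x\in K:\dist(x,\partial K)\ge1/(\kappa\sqrt n)\}$, such that $\mathcal I(f)\le n^2+5n\kappa^2$.
\end{lemma}

\begin{proof}
The bound on $\delta$ follows from \eqref{eq:entropy} and Lemma~\ref{lem:diam}(iii).

Let $K_t$ be the inner parallel body of $K_0:=\sqrt nK$ at distance $t$. Suppose that $\gamma(K_t)\ge\gamma(K_0)/2$. Then the one-dimensional marginals of $\gamma(\cdot|K_t)$ have densities at most $2/\delta$, and hence variances at least $\delta^2/48$. Theorem~\ref{thm:gauss} gives $P_\gamma(K_t)\le\frac\kappa4\gamma(K_0)$, where $\kappa:=C((1+s)^3n^{1/4}+(1+s)^2/\delta)$ and $C$ is large. By the coarea formula, it follows that $\gamma(K_{2/\kappa})\ge\gamma(K_0)/2$.

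Let $u:=\min\{1,(\kappa\dist(\cdot,\R^n\setminus K_0)-1)_+\}$ and $\tilde f:=u^2\varphi/\int u^2d\gamma$. Integration by parts gives
\[
\mathcal I(\tilde f)=4\,\frac{\int|\nabla u|^2d\gamma}{\int u^2d\gamma}+2n-\int|x|^2\tilde f .
\]
The first term is at most $4\kappa^2$. The relative entropy of $\tilde f$ with respect to $\gamma$ is at most $\ell':=\log(2/\gamma(K_0))$. Since $\int e^{t(n-|x|^2)}d\gamma\le e^{nt^2}$ for $t>0$, the entropy inequality gives
\[
n-\int|x|^2\tilde f\le\inf_{t>0}(\ell'/t+nt)=2\sqrt{n\ell'}\le\kappa^2 .
\]
Thus $\mathcal I(\tilde f)\le n+5\kappa^2$, and it remains to rescale by $1/\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $m\ge2$ and $s\ge0$, we have $G_m(s)\le H_m(s)+C(1+s)^6\sqrt m$.
\end{proposition}

\begin{proof}
Let $K$ have diameter $2$, volume $e^{-s}\omega_m=2r\omega_{m-1}$ and centroid $0$. In this proof, $L:=1+s$ and $\delta:=\delta(\sqrt mK)$. By \eqref{eq:Hbounds}, the desired bound holds whenever
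\begin{equation}\label{eq:enough}
h(K)^2\le m^2+r^{-2}+CL^6m^{3/2}.
\end{equation}
Let $C_0$ be a large absolute constant. If $\delta\ge\min\{m^{-1/4},C_0L^2\sqrt m\,r\}$, then \eqref{eq:enough} follows from \eqref{eq:fisher} and Lemma~\ref{lem:test}. We therefore assume that
\[
\delta<m^{-1/4}\qquad\text{and}\qquad\delta<C_0L^2\sqrt m\,r .
\]
Since $\delta\ge ce^{-5s}$, this implies $\log m\le CL$.

\textbf{Step 1. The body is thin for the Lebesgue measure.}
Choose coordinates $(x',y)\in\R^{m-1}\times\R$ such that $y$ has variance $\delta^2$ under $\gamma(\cdot|\sqrt mK)$. Let $\bar y$ be its mean. Let $\delta_0^2$ be the variance of $y$ under the uniform measure on $K$.

Set $R:=\min\{2,(2e^{3s})^{1/m}\}$. By Lemma~\ref{lem:diam}(ii) and the inclusion $K\subset2B$, at least half of $K$ lies in $RB$. We have $mR^2\le m+CL$. By Stirling's formula and $\log m\le CL$, the density of $N(0,\Id/m)$ is at least $e^{-CL}/\omega_m$ on $RB$. Thus \eqref{eq:lc} gives
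\[
\bigl|K\cap RB\cap\{|\sqrt m\,y-\bar y|\ge u\delta\}\bigr|\le e^{CL-u}\omega_m .
\]
This is at most $|K|/4$ when $u$ is a large multiple of $L$. Hence a slab of width $2u\delta/\sqrt m$ contains a quarter of $K$. The density of $y$ under the uniform measure is at most $1/\delta_0$, so
\[
\delta_0\le8u\delta/\sqrt m\le CL^3r .
\]

\textbf{Step 2. A large set of long chords.}
Let $\Pi\subset\R^{m-1}$ be the projection of $K$. By the isodiametric inequality, $|\Pi|=\omega_{m-1}/M$ for some $M\ge1$. Let $2v(x')$ be the length of the vertical chord of $K$ above $x'$. The mean of $v$ over $\Pi$ is $w:=Mr$. Since $\delta_0^2|K|\ge\frac23\int_\Pi v^3\ge\frac13w^2|K|$, we have $w\le\sqrt3\,\delta_0$. In particular, $M\le CL^3$.

The function $v$ is concave, so $\Psi(t):=|\{v\ge t\}|/|\Pi|$ is log-concave. If $X'$ is uniform in $\Pi$, then $\Pb(\Psi(v(X'))\le t)\le t$ for $t\ge0$. Jensen's inequality gives $\log\Psi(w)\ge\E\log\Psi(v(X'))\ge-1$.

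Set $y_0:=2w+3\delta_0$, so that $2\le y_0/w\le CL^3/M$. Let $K':=K\cap\{|y|\le y_0\}$. Let $Q$ be the convex set of points $x'$ above which the chord of $K'$ has length at least $2w$. If $v(x')\ge w$ and $x'\notin Q$, then the chord of $K$ above $x'$ contains a segment of length $2w$ on which $|y|\ge3\delta_0$. By Chebyshev's inequality, such points have measure at most $|K|/(18w)=|\Pi|/9$. Therefore
\[
|Q|\ge\Bigl(\frac1e-\frac19\Bigr)|\Pi|\ge\frac{\omega_{m-1}}{4M}.
\]

\textbf{Step 3. The test function.}
Apply Lemma~\ref{lem:test} to a translate of $Q$, with $n=m-1$ and with $\log(4M)$ in place of $s$. We obtain a density $f_0$ on $Q$ and a number $\kappa\le C(Mm^{1/4}+M^6)$.

For $x'\in Q$, let $\psi(x')+w$ be the upper endpoint of the chord of $K'$. This is a concave function with values in $[-y_0,y_0]$. Hence $|\nabla\psi|\le2y_0\kappa\sqrt m$ almost everywhere on the support of $f_0$. For $\phi$ admissible in the definition of $H$, the probability density
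\[
f(x',y):=f_0(x')\,\frac1w\,\phi\Bigl(\frac{y-\psi(x')}w\Bigr)
\]
is supported in $K$, and
\[
\int|\nabla f|=\int_{-1}^1\!\int\Bigl(\Bigl|\phi(t)\nabla\log f_0-\frac{\phi'(t)}w\nabla\psi\Bigr|^2+\frac{\phi'(t)^2}{w^2}\Bigr)^{1/2}f_0\,dx'\,dt .
\]
Apply Jensen's inequality to the average over $x'$ and over the two values $\pm t$. The cross term cancels because $\phi$ is even. Minimizing over $\phi$, we obtain $h(K)\le H(a,b)$, where
\[
a^2:=m^2+5m\kappa^2,\qquad b^2:=w^{-2}+4m\kappa^2(y_0/w)^2 .
\]
Both $a^2-m^2$ and $b^2-w^{-2}$ are at most $CL^6(m^{3/2}+mM^{10})$.

If $M\le4$, the proposition follows from \eqref{eq:Hlip} and $w\ge r$. If $M>4$, then \eqref{eq:Hbounds} and $M\le CL^3$ give
\[
h(K)^2\le m^2+\frac{\pi^2}{16}r^{-2}+CL^6m^{3/2}+CmL^{36}.
\]
Since $r^{-2}\ge cme^{2s}$, the last term is at most $r^{-2}/3+Cm$. Thus \eqref{eq:enough} holds.
\end{proof}

\begin{proposition}\label{prop:small}
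For $m\ge2$ and $0<s\le1$, we have $G_m(s)-m\le C\min\{ms,\sqrt{ms}\}$.
\end{proposition}

\begin{proof}
For $s\le1/m$, use the bound $G_m(s)\le me^s$ of \cite{Fattah}. For $s\ge1/160$, use Proposition~\ref{prop:upper} and \eqref{eq:orderH}. We may thus assume that $1/m\le s\le1/160$.

Let $K$ have diameter $2$, volume $e^{-s}\omega_m$ and centroid $0$. Set $R:=4^{-1/m}$ and $F:=\{\theta\in\Sp^{m-1}:R\theta\notin K\}$. By Lemma~\ref{lem:diam}(i), $\sigma(F)\le20s$. With $\Delta$ the spherical Laplacian, define
\[
\varepsilon:=\sqrt{s/m},\qquad t:=\frac\varepsilon{2m},\qquad u:=(1-4e^{t\Delta}\one_F)_+ .
\]
Then $\int u\,d\sigma\ge1/2$. The spectral theorem gives $\int|\nabla u|^2d\sigma\le16\sigma(F)/t\le Cms/\varepsilon$.

We claim that $u(\theta)=0$ whenever $(1-\varepsilon)R\theta\notin K$. The heat kernel at $\theta$ is the law of $\theta\cos\alpha+\xi\sin\alpha$, where $\xi$ is a uniform unit vector of $\theta^\perp$, independent of $\alpha$. Since $\E\cos\alpha=e^{-(m-1)t}\ge1-\varepsilon/2$, the event $\cos\alpha\ge1-\varepsilon$ has probability at least $1/2$. On this event, $R\theta\cos\alpha\notin K$. By convexity, one of the two points $\theta\cos\alpha\pm\xi\sin\alpha$ then lies in $F$. Hence $e^{t\Delta}\one_F(\theta)\ge1/4$, which proves the claim.

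Since $\varepsilon\ge1/m$, Lemma~\ref{lem:sphere} gives $h(K)\le(1+C\varepsilon)(m+2+Cs/\varepsilon)\le m+C\sqrt{ms}$.
\end{proof}

\subsection{The lower bound by random polytopes}

We cut the ball by random half-spaces, following the idea of Nazarov \cite{Nazarov}. A large perimeter is not enough here, since a subset may avoid the facets. We therefore construct a vector field that bounds $P(E)/|E|$ from below on the Cheeger set. In this subsection, derivatives of functions and fields on the sphere are intrinsic.

\begin{lemma}\label{lem:calibration}
Let $k>0$ and $R:=e^{-k/m}$. Let $\Sigma\subset\Sp^{m-1}$ be compact, and let $K\subset B$ be a convex body such that $x/|x|\in\Sigma$ whenever $x\in K$ and $|x|\ge R$. Let $Z$ be a tangent field, Lipschitz near $\Sigma$, with $|Z|\le1/(1-e^{-k})$ on $\Sigma$. Set $W:=\dv Z-2m|Z|^2$. Then, for every $\Lambda>0$,
\[
h(K)-m\ge\min\Bigl\{\frac k2,\ \frac\Lambda2(1-e^{-k/2})^2-e^{k/2}\int_\Sigma(\Lambda-W)_+\,d\sigma\Bigr\}.
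\]
\end{lemma}

\begin{proof}
Extend $Z$ and $W$ by $0$-homogeneity. On $K$, set
\[
\chi(x):=(1-R^m|x|^{-m})_+,\qquad z(x):=x+\chi|x|Z-\chi^2|Z|^2x ,
\]
with $z(x)=x$ for $|x|\le R$. The field $z$ is Lipschitz. With $t:=\chi^2|Z|^2\le1$, we have $|z|^2=|x|^2(1-t+t^2)\le1$. Moreover,
\[
\dv z=m+\chi\dv_{\Sp^{m-1}}Z-m\chi(2-\chi)|Z|^2\ge m+\chi W .
\]
For the Cheeger set $E$ of $K$, the divergence theorem gives
\[
(h(K)-m)|E|\ge\Lambda\int_E\chi-\omega_m\int_\Sigma(\Lambda-W)_+\,d\sigma .
\]

Suppose that $h(K)\le m+k/2$. The isoperimetric inequality gives $|E|\ge(m/h(K))^m\omega_m\ge e^{-k/2}\omega_m$. Thus $y:=R^m\omega_m/|E|\le e^{-k/2}$. Since $\chi$ is radially nondecreasing, comparison with the centered ball of volume $|E|$ yields
\[
\int_E\chi\ge(1-y+y\log y)|E|\ge\tfrac12(1-y)^2|E|.\qedhere
\]
\end{proof}

The field $Z$ will be built from one function for each cap. For $k>0$, we use the notation
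\begin{equation}\label{eq:param}
b:=(1+36k)^{-1/2},\qquad\rho:=\sqrt{1-b^2},\qquad\beta:=\frac{mb}\rho=\frac m{6\sqrt k},\qquad R:=e^{-k/m}.
\end{equation}
Since $1-R^2\le2k/m$, we have
\begin{equation}\label{eq:Rb}
1-R^2b^2\le\rho^2(1+1/m).
\end{equation}

\begin{lemma}\label{lem:cap}
Assume that $m\ge10$ and $mb^2\ge4\log m$. For $\xi\in\Sp^{m-1}$, let $\Sigma_\xi:=\{\theta:\ip\theta\xi\le b\}$. There exist a number $\lambda\asymp\beta\sqrt m\,\rho^{m-2}$ and a function $V_\xi$, smooth near $\Sigma_\xi$ and depending only on $\ip\theta\xi$, such that
\begin{gather*}
\lambda/2\le\Delta V_\xi-|\nabla V_\xi|^2\le\lambda\quad\text{and}\quad|\nabla V_\xi|\le6\beta\quad\text{on }\Sigma_\xi,\\
\int_{\Sigma_\xi}|\nabla V_\xi|^2d\sigma\le\lambda,\qquad\int_{\Sigma_\xi}\|\nabla^2V_\xi\|^2d\sigma\le C\beta^2\lambda .
\end{gather*}
Moreover, $\sigma\{|\ip\theta\xi|>Rb\}\le C_1\lambda/\beta^2$ for an absolute constant $C_1\ge1$.
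\end{lemma}

\begin{proof}
Let $\alpha$ be the geodesic distance from $-\xi$. Its density under $\sigma$ is $q(\alpha)=q_*\sin^{m-2}\alpha$, where $q_*\asymp\sqrt m$. We have $\Sigma_\xi=\{\alpha\le\alpha_0\}$, where $\cos\alpha_0=-b$. Set $q_0:=q(\alpha_0)=q_*\rho^{m-2}$ and
\[
\zeta(\alpha):=\frac1{q(\alpha)}\int_0^\alpha q,\qquad\frac1\lambda:=\int_0^{\alpha_0}\zeta,\qquad\phi(\alpha):=\lambda\int_0^\alpha\zeta .
\]
Then $\Delta\phi=\lambda$ and $0\le\phi\le1$ on $\Sigma_\xi$. We have $\zeta\le1/q$, and $\zeta$ is nondecreasing because $q$ is log-concave.

We first estimate $\lambda$. The interval $[\pi/2,\alpha_0]$ has length at least $b\ge1/\beta$, and on it $|(\log q)'|\le\beta$. Thus $\zeta\ge1/(2eq_0)$ on $[\alpha_0-1/\beta,\alpha_0]$. This gives $\lambda\le6\beta q_0$, and therefore $|\nabla\phi|\le6\beta$.

Conversely, the integral of $1/q$ over $\{\alpha\le\alpha_0:\cos\alpha\le-b/2\}$ is at most
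\[
\frac2b\int_{\pi/2}^{\alpha_0}\frac{|\cos\alpha|}{q(\alpha)}\,d\alpha\le\frac{2\rho}{(m-3)bq_0}.
\]
On the rest of $[0,\alpha_0]$, the monotonicity of $\zeta$ and the inequality $1-b^2/4\ge\rho^{1/2}$ give
\[
\zeta\le\frac{\rho^{3(m-2)/4}}{q_0}\le\frac{\rho\,e^{-mb^2/4}}{q_0}\le\frac1{\beta q_0}.
\]
Hence $\lambda\asymp\beta q_0$. Since $\beta\ge\sqrt m$, we also get $\lambda\le C\beta^2$.

Set $V_\xi:=-\log(2-\phi)$. Then $\Delta V_\xi-|\nabla V_\xi|^2=\lambda/(2-\phi)$ and $|\nabla V_\xi|\le|\nabla\phi|$. Moreover,
\[
\int_{\Sigma_\xi}|\nabla\phi|^2d\sigma=\lambda^2\int_0^{\alpha_0}\zeta^2q\le\lambda .
\]
The eigenvalues of $\nabla^2\phi$ are $\lambda\zeta'\ge0$ and $\phi'\cot\alpha$, the latter with multiplicity $m-2$. Their sum is $\lambda$, so $\|\nabla^2\phi\|\le\lambda+2\beta|\nabla\phi|$. Consequently $\|\nabla^2V_\xi\|\le\lambda+8\beta|\nabla\phi|$, which gives the bound on the Hessian.

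Finally, our assumptions imply $R\ge1/2$. By \eqref{eq:Rb},
\[
\sigma\{|\ip\theta\xi|>Rb\}\le\frac{2q_*(1-R^2b^2)^{(m-1)/2}}{(m-1)Rb}\le\frac{Cq_0}\beta.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
For every $m\ge2$ and $s>0$, we have $G_m(s)-m\ge c\eta$, where $\eta:=\min\{ms,\sqrt{ms}\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Reductions.}
We fix a large absolute constant $k_0$, then set $c_1:=1/(8(37+36k_0))$, and then fix a large $m_0$. The isoperimetric inequality gives $G_m(s)\ge me^{s/m}\ge m+s$, which settles the case $m<m_0$. If $m\ge m_0$ and $s\ge\log m$, the result follows from Proposition~\ref{prop:slice} and \eqref{eq:orderH}. So assume that $m\ge m_0$ and $s\le\log m$.

It suffices to find a convex body $K\subset B$ with $D(K)=2$, $|K|\ge e^{-s}\omega_m$ and $h(K)\ge m+c\eta$. Indeed, intersecting $K$ with a cylinder around a diameter adjusts its volume without decreasing $h$.

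\textbf{Step 2. The random body, for $s\ge e^{-c_1m}$.}
Use \eqref{eq:param} with $k:=k_0+\eta$. We have
\[
s\le k\le k_0+\sqrt{m\log m},\qquad ms/k\ge\eta/(1+k_0).
\]
In particular, $mb^2\ge c\sqrt{m/\log m}$, and Lemma~\ref{lem:cap} applies. It gives $\beta^2/\lambda\ge ce^{mb^2/4}$. If $s\le1/m$, we also have $b^2\ge8c_1$. Hence both $\beta^2/\lambda$ and $s\beta^2/\lambda$ are as large as we wish when $m_0$ is large. Set
\[
N:=\Bigl\lfloor\frac{s\beta^2}{4C_1\lambda}\Bigr\rfloor,\qquad\Lambda:=\frac{N\lambda}{16m}\asymp\frac{s\beta^2}m\asymp\frac{ms}k .
\]
The constants here and in Step~3 do not depend on $k_0$.

Let $\xi_1,\dots,\xi_N$ be independent with law $\sigma$, and define
\[
K:=B\cap\bigcap_{i=1}^N\{|\ip x{\xi_i}|\le Rb\},\qquad\Sigma:=\bigcap_{i=1}^N\Sigma_{\xi_i},\qquad V:=\sum_{i=1}^NV_{\xi_i},\qquad Z:=\frac{\nabla V}{\max\{8m,|\nabla V|\}} .
\]
These objects satisfy the assumptions of Lemma~\ref{lem:calibration}. The random variable $U:=\sigma(K\cap\Sp^{m-1})$ satisfies
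\begin{equation}\label{eq:U}
\E U\ge(1-C_1\lambda/\beta^2)^N\ge e^{-s/2}.
\end{equation}

\textbf{Step 3. The error term.}
Let $J:=\sum_i|\nabla V_{\xi_i}|^2$, so that $\Delta V\ge N\lambda/2+J$ on $\Sigma$. Call $\theta\in\Sigma$ \emph{good} if $|\nabla V|^2\le4J$ and $J<16m^2$ at $\theta$. At a good point,
\[
W=\frac1{8m}\Bigl(\Delta V-\frac14|\nabla V|^2\Bigr)\ge\Lambda .
\]
Where $|\nabla V|>8m$, we have $\dv Z=(\Delta V-\nabla^2V(Z,Z))/|\nabla V|$. Since $\Delta V\ge0$, it follows that almost everywhere on $\Sigma$,
\begin{equation}\label{eq:bad}
(\Lambda-W)_+\le\Bigl(\Lambda+\frac{\|\nabla^2V\|+|\nabla V|^2}{8m}\Bigr)\one_{\{\theta\text{ is not good}\}}.
\end{equation}

Fix $\theta$, and write $\E_\theta$ and $\Pb_\theta$ for conditioning on $\theta\in\Sigma$. The $\xi_i$ are then independent and uniform in $\Sigma_\theta$, a set of measure at least $1/2$. The summands of $J$ are at most $36\beta^2$, and $\E_\theta J\le2N\lambda\le s\beta^2/2$. Since $16m^2=16k\cdot36\beta^2$ and $s\le k$, Chernoff's inequality gives
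\[
\Pb_\theta(J\ge16m^2)\le\Bigl(\frac{e\,\E_\theta J}{16m^2}\Bigr)^{16k}\le\Bigl(\frac s{ek}\Bigr)^{16k}\le se^{-16k}.
\]

Given their lengths, the vectors $\nabla V_{\xi_i}(\theta)$ have independent uniform directions in $\theta^\perp$. Their sum is then subgaussian with variance parameter $J/(m-1)$. Integrating its Laplace transform against a Gaussian measure, we see that $\exp((m-1)|\nabla V|^2/(4J))$ has conditional mean at most $2^{(m-1)/2}$. Therefore
\[
\Pb_\theta(|\nabla V|^2>4J)\le e^{-m/2}\le se^{-16k}.
\]
Thus $\theta$ fails to be good with probability at most $2se^{-16k}$.

The same independence gives $\E_\theta|\nabla V|^4\le3\E_\theta J^2\le C\beta^4(s+s^2)$. By rotational invariance around $\theta$, the matrix $\E_\theta\nabla^2V_{\xi_i}$ is a multiple of the identity, and its trace lies in $[0,3\lambda]$. Hence
\[
\E_\theta\|\nabla^2V\|^2\le CN\beta^2\lambda+CN^2\lambda^2\le C\beta^4(s+s^2).
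\]
Set $\mathcal E:=\int_\Sigma(\Lambda-W)_+\,d\sigma$. By \eqref{eq:bad}, the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{eq:error}
\E\mathcal E\le2\Lambda se^{-16k}+C\frac{s\beta^2}m\sqrt{1+s}\,e^{-8k}\le C\Lambda e^{-7k}.
\end{equation}

\textbf{Step 4. Choice of a realization.}
By \eqref{eq:U}, \eqref{eq:error} and $s\le k$, for $k_0$ large we have
\[
\E\Bigl[\frac{1-U}{1-e^{-s}}+\frac{\mathcal E}{\Lambda e^{-2k}}\Bigr]\le\frac1{1+e^{-s/2}}+Ce^{-5k}\le1 .
\]
Some realization therefore satisfies $U\ge e^{-s}$ and $\mathcal E\le\Lambda e^{-2k}$. The corresponding body is symmetric and meets the sphere, so $D(K)=2$. Its volume is at least $U\omega_m\ge e^{-s}\omega_m$. Lemma~\ref{lem:calibration} gives $h(K)-m\ge\min\{k/2,\Lambda/4\}\ge c\eta$.

\textbf{Step 5. A single cap, for $s<e^{-c_1m}$.}
Choose $k$ in \eqref{eq:param} so that $\rho^{m+1}=c_2\sqrt m\,s$, where $c_2\in(0,1]$ is fixed below. For $m_0$ large we have $\rho\le e^{-c_1/2}$. Thus $b\ge c$ and $k\asymp\rho^2$, with constants independent of $c_2$, and Lemma~\ref{lem:cap} applies.

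Let $K:=B\cap\{\ip x\xi\le Rb\}$, which has diameter $2$. By \eqref{eq:Rb},
\[
|B\setminus K|\le\frac{\omega_{m-1}(1-R^2b^2)^{(m+1)/2}}{(m+1)Rb}\le Cc_2s\,\omega_m .
\]
Hence $|K|\ge e^{-s}\omega_m$ if $c_2$ is small.

The field $Z:=\nabla V_\xi/(2m)$ satisfies $|Z|\le1/(2\sqrt k)\le1/(1-e^{-k})$ and $W\ge\lambda/(4m)$ on $\Sigma_\xi$. Lemma~\ref{lem:calibration} gives $h(K)-m\ge c\min\{k,k^2\lambda/m\}$. Finally, $k^2\lambda/m\asymp\sqrt m\,\rho^{m+1}\asymp ms$, and $k\ge c\sqrt m\,\rho^{m+1}$. Thus $h(K)-m\ge cms$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (i) follows from Propositions~\ref{prop:small} and~\ref{prop:lower}. Assertion (ii) follows from Propositions~\ref{prop:slice}, \ref{prop:upper} and~\ref{prop:lower}. Assertion (iii) is Proposition~\ref{prop:slice}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
In case (i), Theorem~\ref{thm:main} and the monotonicity of $e^{2s}/\sqrt s$ on $[1,\infty)$ give
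\[
\frac{h(S_{m,s})-m}{G_m(s)-m}\le\frac{Ce^{2s}}{\sqrt{ms}}=O\bigl((\log m)^{-1/2}\bigr).
\]
In case (ii), \eqref{eq:orderH} shows that $s^6\sqrt m=o(H_m(s)-m)$. We conclude from
\[
H_m(s)-16\le h(S_{m,s})\le G_m(s)\le H_m(s)+Cs^6\sqrt m .
\]
Assertion (iii) follows by inserting $s=\alpha\log m$ in Theorem~\ref{thm:main}(ii) and \eqref{eq:orderH}.
\end{proof}

\end{document}
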